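# A Packing Proof of the Risk Bound for Quantized Compressive Nearest Neighbors

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantized compressive learning trains a model on random projections that have been rounded to a few bits. Li and Li (2019) bounded the finite sample risk of the nearest neighbor (NN) classifier in this setting by comparing two covers of the projected space. We prove their bound from a volume comparison and the triangle inequality, using neither cover. The argument keeps the constants in their risk bound and improves the rate from $n^{-1/(k+1)}$ to $n^{-1/k}$, for $n$ samples and $k$ projections. With one additional estimate it also handles signals outside the range of the quantizer, a case that the original proof does not treat.

## 1 Introduction

A random projection (RP) approximately preserves distances on any set of small metric entropy [8, 5]. This makes it a natural preprocessing step for NN classification, whose sample complexity is exponential in the dimension. Kabán [7] obtained a risk bound for NN on projected data by adapting the box-counting argument of [13, Chapter 19]. Rules using several neighbors were studied in [12, 15]. Li and Li [9] added scalar quantization. Their Theorem 3 is the finite sample classification bound of that paper, and we take it as the main theorem.

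The only proof of it that we know is the original one. It covers the projected space by boxes of side $\epsilon$, bounds the probability that the test point lands in an empty box, and counts the quantizer cells along the diagonal of a box. It then optimizes over $\epsilon$ and invokes a numerical inequality from [7].

**Contributions.** We replace those steps with two observations. First, the balls centered at the sample points, with radii half their NN distances, are disjoint. Second, if every point moves by at most $\tau$, the NN found after the move is within $4\tau$ of optimal before it. The resulting proof is in Appendices A.2 and A.3. Its only imported result is the embedding theorem for Gaussian matrices, which [7, 9] also use.

The ingredients are known, and our contribution is to show that they yield the full theorem. The disjoint ball argument comes from work on NN distances [10], [3, Chapter 2]. The step from distances to labels is due to Cover and Hart [4]. Projected neighbors are treated as approximate neighbors in [12], and the additive distortion caused by rounding is discussed in [6].

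We also record short proofs of Theorem 4 of [9], in its limiting sense, and of Theorem 6 of [9]. We do not address its Theorem 5 on linear classifiers.

## 2 Preliminaries

**Problem setting.** The domain $\mathcal X$ is a subset of the unit sphere of $\mathbb R^d$ with at least two points. The test pair $(x_0,y_0)$ and the training pairs $(x_1,y_1),\dots,(x_n,y_n)$ are i.i.d. in $\mathcal X\times\{0,1\}$. We assume that $\eta(x)=\Pr(y=1\mid x)$ is $L$-Lipschitz, and write $\mathcal L^*=E\min\{\eta(x_0),1-\eta(x_0)\}$ for the Bayes risk.

Given an encoder $q:\mathcal X\to\mathbb R^k$, let $J$ be the smallest index $i\ge1$ minimizing $\|q(x_0)-q(x_i)\|$. The expected risk of the corresponding NN classifier is
$$\mathcal L(q)=\Pr(y_J\ne y_0).$$
The probability is over the test and training pairs, with $q$ fixed.

**Quantized RP's.** The matrix $R=[r_1,\dots,r_k]\in\mathbb R^{d\times k}$ has independent $N(0,1)$ entries and is independent of the data. A $b$-bit uniform quantizer $Q$ has borders $t_i=t_0+i\Delta$ for $0\le i\le 2^b$. It sends each bin to its midpoint and acts on vectors entrywise. A signal outside $[t_0,t_{2^b}]$ *overloads* $Q$ and receives the nearest code.

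The projections can be normalized before or after they are quantized:
$$q_1(x)=Q\Big(\frac{R^Tx}{\sqrt k}\Big),\qquad q_2(x)=\frac{Q(R^Tx)}{\sqrt k}.$$
The theorem in [9] is worded for $q_2$, whereas its range condition and its proof place the bins in the normalized space, as in $q_1$. We prove it for both.

**Definition 1.** *(Maximal gap) The borders of $Q$ cut an interval $[s,t]$ into pieces. The length of the longest piece is $g_Q(s,t)$.*

If $s<t$ and $[s,t]\subset[t_0,t_{2^b}]$, each piece lies in one bin, so $0<g_Q(s,t)\le\Delta$.

**Definition 2.** *(Entropy integral) Let $N(\alpha,V)$ be the largest size of a subset of $V$ whose pairwise distances are at least $\alpha$, and let $\gamma(V)=\int_0^1\sqrt{\log N(\alpha,V)}\,d\alpha$. The set of normalized chords of $U\subset\mathbb R^d$ is*
$$\mathcal T(U)=\Big\{\frac{x-x'}{\|x-x'\|}:x,x'\in U,\ x\ne x'\Big\}.$$

We abbreviate $\mathcal T=\mathcal T(\mathcal X)$.

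## 3 Quantized Compressive Nearest Neighbor Classification

**Finite sample analysis.** The condition on $k$ comes from the following embedding theorem.

**Theorem 1.** *[8, 5] There is an absolute constant $c$ such that, for $U\subset\mathbb R^d$, $\omega,\delta\in(0,1)$ and $k\ge c\,\omega^{-2}(\gamma(\mathcal T(U))^2+\log(2/\delta))$, with probability at least $1-\delta$,*
$$(1-\omega)\|x-x'\|^2\le \tfrac1k\|R^T(x-x')\|^2\le(1+\omega)\|x-x'\|^2\qquad\text{for all }x,x'\in U.$$

Our basic estimate applies to any encoder that is close to a bounded embedding.

**Theorem 2.** *Let $a>0$, and let $f,q:\mathcal X\to\mathbb R^k$ be measurable maps such that, for all $x,x'\in\mathcal X$,*
$$\|f(x)\|\le u,\qquad \|f(x)-f(x')\|\ge a\|x-x'\|,\qquad \|q(x)-f(x)\|\le\tau .$$
*Then*
$$\mathcal L(q)\le 2\mathcal L^*+\frac{4L}{a}\big(u\,n^{-1/k}+\tau\big).\tag{1}$$

Substituting the projection for $f$ gives the main theorem.

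**Theorem 3.** *(Li and Li [9, Theorem 3]) There is an absolute constant $C$ with the following property. Let $\omega,\delta\in(0,1)$ and $k\ge C\omega^{-2}(\gamma(\mathcal T)^2+\log(2/\delta))$. Let $Q$ be a uniform quantizer with $[-\sqrt{1+\omega},\sqrt{1+\omega}]\subset[t_0,t_{2^b}]$, and let $g_Q$ be its maximal gap on the former interval. Then for $q=q_1$, and likewise for $q=q_2$, with probability at least $1-\delta$ over $R$,*
$$\mathcal L(q)\le 2\mathcal L^*+2\sqrt2\Big(\frac{L\Delta}{g_Q}\sqrt{\frac{1+\omega}{1-\omega}}\Big)^{\frac{k}{k+1}}(ne)^{-\frac1{k+1}}\sqrt k+\frac{2L\Delta\sqrt k}{\sqrt{1-\omega}}.\tag{2}$$

**Remark.** *In [9] the condition on $k$ is written with $O(\cdot)$, meaning the threshold of Theorem 1. The further hypotheses $k<d$ and $g_Q<2\sqrt{1+\omega}$ made there are not needed.*

*The borders in the range condition must be finite. Otherwise one could fix $b$ and let $\Delta\to0$, and the right side of (2) would tend to $2\mathcal L^*$. But for $n=1$ and two equally likely antipodal points with opposite labels, the risk is $1/2$ while $\mathcal L^*=0$.*

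Appendix A.3 proves (2) for $q_1$, and for $q_2$ in the absence of overload. This covers everything that the argument in [9] covers, since that argument bounds every rounding error by $\Delta/2$.

The entries of $R^Tx$ are standard normal, however, so $q_2$ can overload. Appendix A.4 handles this by applying Theorem 2 to the clipped projection. Under the hypotheses of Theorem 3 it gives, with probability at least $1-\delta$,
$$\mathcal L(q_2)\le2\mathcal L^*+\frac{L}{\theta}\big(4\sqrt{1+\omega}\;n^{-1/k}+2\Delta\big),\tag{3}$$
where $\theta\in(0,1)$ is an absolute constant.

**Choice of $Q$.** Li and Li point out that the last term of (2) has the drawback of growing with $k$. In (3) it does not. Taking the range of $Q$ to be exactly $[-\sqrt{1+\omega},\sqrt{1+\omega}]$ bounds $\mathcal L(q_2)-2\mathcal L^*$ by $O(L(n^{-1/k}+2^{-b}))$. The quantization term is therefore at most the sampling term once $bk\ge\log_2n$.

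**Asymptotic analysis.** Now fix $n$ and let $Q$ be any quantizer with finitely many codes. Write $\mathcal L(\mathrm{id})$ for the risk of NN in the data space, $j$ for the index it selects, and $\rho_i=x_0^Tx_i$.

**Theorem 4.** *(cf. [9, Theorem 4]) Suppose that $E[Q(r_1^Tx)Q(r_1^Tx')]=\alpha\,x^Tx'$ on $\mathcal X\times\mathcal X$ for some $\alpha>0$. Let*
$$\sigma_i^2=\alpha^{-2}\,\mathrm{Var}_R\big[Q(r_1^Tx_0)\big(Q(r_1^Tx_i)-Q(r_1^Tx_j)\big)\big].$$
*Then, as $k\to\infty$,*
$$E_R\,\mathcal L(q_2)\le\mathcal L(\mathrm{id})+E\sum_{1\le i\le n,\ i\ne j}\Phi\Big(\frac{\sqrt k(\rho_i-\rho_j)}{\sigma_i}\Big)+o(1).$$
*Here $\Phi$ is the standard normal distribution function. When $\sigma_i=0$, its argument is read as $0$ if $\rho_i=\rho_j$ and as $-\infty$ otherwise.*

The $o(1)$ makes explicit the error of the normal approximation used in [9]. We do not claim the inequality without it.

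## 4 Quantized Compressive Least Squares Regression

Let $X\in\mathbb R^{n\times d}$ be a fixed design with unit rows $x_i^T$, and put $\Sigma=X^TX/n$ and $X_Q=Q(XR)/\sqrt k$. The response is $Y=X\beta+\varepsilon$, with $\varepsilon\sim N(0,\sigma^2I_n)$ independent of $R$. The expected squared loss of $w\in\mathbb R^k$ exceeds that of $\beta$ by $\|X\beta-X_Qw\|^2/n$.

Here $Q$ is the Lloyd-Max quantizer for $g\sim N(0,1)$. Put $\lambda=1-E(g-Q(g))^2$ and $\xi=E[g^2Q(g)^2]$. Each code is the conditional mean of $g$ on its bin, so $E[gQ(g)]=E[Q(g)^2]=\lambda$.

**Theorem 5.** *([9, Theorem 6]) If $\hat w$ minimizes $\|Y-X_Qw\|$, then*
$$\frac1nE_{Y,R}\|X\beta-X_Q\hat w\|^2\le\frac{\sigma^2k}{n}+\frac{\beta^T\Omega\beta}{k},\qquad \Omega=\Big(\frac{\xi-\lambda}{\lambda^2}-1\Big)\Sigma+\frac1\lambda I_d .$$

Our proof keeps the comparison vector of [9] and replaces the matrix expansion there by one scalar variance.

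## 5 Concluding Remarks

The finite sample risk of quantized compressive NN is controlled by three numbers: the radius of the embedded domain, the factor by which the embedding can shrink distances, and the largest rounding error. The arrangement of the quantizer cells plays no role. Theorem 2 therefore applies unchanged to nonuniform and vector quantizers with bounded error.

## References

[1] P. Abdalla, D. Freeman, J. P. G. Ramos and M. A. Taylor. On sharp stable recovery from clipped and folded measurements. arXiv:2506.20054, 2025.

[2] W. Alharbi, D. Freeman, D. Ghoreishi, B. Johnson and N. L. Randrianarivony. Declipping and the recovery of vectors from saturated measurements. arXiv:2402.03237, 2024.

[3] G. Biau and L. Devroye. *Lectures on the Nearest Neighbor Method*. Springer, 2015.

[4] T. Cover and P. Hart. Nearest neighbor pattern classification. *IEEE Transactions on Information Theory*, 13:21–27, 1967.

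[5] S. Dirksen. Dimensionality reduction with subgaussian matrices: a unified theory. *Foundations of Computational Mathematics*, 16:1367–1396, 2016.

[6] L. Jacques. A quantized Johnson–Lindenstrauss lemma: the finding of Buffon's needle. arXiv:1309.1507, 2013.

[7] A. Kabán. A new look at nearest neighbours: identifying benign input geometries via random projections. In *ACML 2015*, PMLR 45:65–80.

[8] B. Klartag and S. Mendelson. Empirical processes and random projections. *Journal of Functional Analysis*, 225:229–245, 2005.

[9] X. Li and P. Li. Generalization error analysis of quantized compressive learning. In *NeurIPS*, 2019.

[10] E. Liitiäinen, A. Lendasse and F. Corona. Bounds on the mean power-weighted nearest neighbour distance. *Proceedings of the Royal Society A*, 464:2293–2301, 2008.

[11] S. Mendelson. Learning without concentration. *Journal of the ACM*, 62(3), 2015.

[12] H. W. J. Reeve and G. Brown. Minimax rates for cost-sensitive learning on manifolds with approximate nearest neighbours. arXiv:1803.00310, 2018.

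[13] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

[14] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[15] H. Zhang and P. Li. Improved bound on generalization error of compressed KNN estimator. In *AISTATS*, PMLR 206:7578–7593, 2023.

## A Proofs of Theorems

### A.1 Technical Lemma

The proof in [9] bounds $\|R^Tx\|$ by taking $x'=0$ in Theorem 1, and so will ours. Since $0\notin\mathcal X$, this step needs a justification, which [9] omits. The following lemma shows that adding the origin changes only the absolute constant in the condition on $k$.

**Lemma A1.** *The set $\mathcal T_0=\mathcal T(\mathcal X\cup\{0\})=\mathcal T\cup\mathcal X\cup(-\mathcal X)$ satisfies $\gamma(\mathcal T_0)\le8\gamma(\mathcal T)+3$.*

*Proof.* Fix $\bar x\in\mathcal X$ and $\alpha\in(0,1]$. Every $x\in\mathcal X$ equals $\bar x+sv$ with $s\in[0,2]$ and $v\in\mathcal T$. Round $s$ down to a multiple of $\alpha/4$, and round $v$ to the nearest point of a maximal $\alpha/8$-separated subset of $\mathcal T$. This moves $x$ by less than $\alpha/2$, so $\alpha$-separated points have distinct roundings.

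Hence $N(\alpha,\mathcal X)\le(9/\alpha)N(\alpha/8,\mathcal T)$, and so $N(\alpha,\mathcal T_0)\le(27/\alpha)N(\alpha/8,\mathcal T)$. Take square roots of logarithms and integrate, using $\int_0^1\sqrt{\log(27/\alpha)}\,d\alpha\le\sqrt{1+\log27}<3$. $\square$

### A.2 Proof of Theorem 2

*Proof.* For $0\le i\le n$, put $z_i=f(x_i)$ and $d_i=\min_{j\ne i}\|z_i-z_j\|\le2u$. The minimum runs over all the other points, including the test point.

The open balls $B(z_i,d_i/2)$ are disjoint, because $(d_i+d_j)/2\le\|z_i-z_j\|$ for $i\ne j$. They all lie in $B(0,2u)$, so comparing volumes gives $\sum_{i=0}^n d_i^k\le(4u)^k$. The $d_i$ are identically distributed, and therefore
$$E\,d_0\le(E\,d_0^k)^{1/k}\le4u\,(n+1)^{-1/k}.\tag{4}$$

Replacing $f$ by $q$ changes every distance by at most $2\tau$. Thus
$$a\|x_0-x_J\|\le\|z_0-z_J\|\le\min_{i\ge1}\|q(x_0)-q(x_i)\|+2\tau\le d_0+4\tau.\tag{5}$$

Given $x_0,\dots,x_n$, the labels $y_0$ and $y_J$ are independent, with means $p=\eta(x_0)$ and $p'=\eta(x_J)$. They differ with probability
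$$2p(1-p)+(p'-p)(1-2p)\le2\min\{p,1-p\}+L\|x_0-x_J\|.$$
Taking expectations and inserting (5) and (4) gives (1). $\square$

### A.3 Proof of Theorem 3 without Overload

*Proof.* Put $f(x)=R^Tx/\sqrt k$, $u=\sqrt{1+\omega}$ and $a=\sqrt{1-\omega}$. By Lemma A1 we may apply Theorem 1 to $\mathcal X\cup\{0\}$. With probability at least $1-\delta$, the first two hypotheses of Theorem 2 then hold.

On this event every entry of $f(x)$ lies in $[-u,u]\subset[t_0,t_{2^b}]$. So $q_1$ satisfies the third hypothesis with $\tau=\Delta\sqrt k/2$. If there is no overload, so does $q_2$, whose error is at most $\Delta/2$.

Let $t=4(Lu/a)n^{-1/k}$. Since a risk is at most $1$, Theorem 2 gives
$$\mathcal L(q)\le2\mathcal L^*+\min\{1,t\}+\frac{2L\Delta\sqrt k}{\sqrt{1-\omega}},$$
where
$$\min\{1,t\}\le t^{\frac k{k+1}}=4\Big(L\sqrt{\frac{1+\omega}{1-\omega}}\Big)^{\frac k{k+1}}(4n)^{-\frac1{k+1}}.\tag{6}$$
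We may assume $C\ge2$, which forces $k\ge2$. Then $4\le2\sqrt{2k}$, $4n\ge ne$ and $\Delta/g_Q\ge1$, so (6) is at most the middle term of (2). $\square$

### A.4 Proof of Theorem 3 with Overload

Let $\Pi$ clip each entry to $[t_0,t_{2^b}]\supset[-1,1]$. We need to know that clipping shrinks projected distances by at most a constant factor. Estimates of this kind are studied under the name of declipping [2, 1]. The argument below is in the spirit of the small-ball method [11].

We use Dudley's inequality [14, Theorem 8.1.6]. If a process $Z$ on $W\subset\mathbb R^d$ has subgaussian increments $\|Z(w)-Z(w')\|_{\psi_2}\le K\|w-w'\|$, then for $h\ge0$, with probability at least $1-2e^{-h^2}$,
$$\sup_{w,w'\in W}|Z(w)-Z(w')|\le C_1K\Big(\int_0^\infty\sqrt{\log N(\alpha,W)}\,d\alpha+h\operatorname{diam}W\Big).$$
Here and below, $C_1,C_2,C_3$ are absolute constants.

*Proof.* Put $f(x)=\Pi(R^Tx)/\sqrt k$. Then $\|q_2(x)-f(x)\|\le\Delta/2$ for every $x$. By Theorem 1 and Lemma A1, with probability at least $1-\delta/2$ we also have $\|f(x)\|\le\|R^Tx\|/\sqrt k\le\sqrt{1+\omega}$ on $\mathcal X$. It remains to bound $\|f(x)-f(x')\|$ from below.

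Let $\phi(y)=\max\{1-|y|,0\}$. The map $\Pi$ is nondecreasing and is the identity on $[-1,1]$. So for real $y,z$ and $s\in[0,2]$,
$$|\Pi(y+sz)-\Pi(y)|\ge\min\{\phi(y),s|z|\}\ge\frac s2\min\{\phi(y),2|z|\}\ge\frac s2\big(\phi(y)-\phi(2z)\big).$$
The last step uses $0\le\phi\le1$ and $\phi(2z)\ge1-2|z|$.

For distinct $x,x'\in\mathcal X$, write $x'=x+sv$ with $s=\|x-x'\|$ and $v\in\mathcal T$. Put $F(w)=\frac1k\sum_{j=1}^k\phi(r_j^Tw)$. The Cauchy–Schwarz inequality gives
$$\|f(x')-f(x)\|\ge\frac1k\sum_{j=1}^k|\Pi(r_j^Tx')-\Pi(r_j^Tx)|\ge\frac s2\big(F(x)-F(2v)\big).\tag{7}$$
Since $x$ and $v$ are unit vectors, $F(x)-F(2v)$ has mean $4\theta:=E[\phi(g)-\phi(2g)]\in(0,1)$, where $g\sim N(0,1)$.

Consider $Z=F-EF$ on $W=\{0\}\cup\mathcal T_0\cup2\mathcal T_0$, and note that $Z(0)=0$. We have $|\phi(r_j^Tw)-\phi(r_j^Tw')|\le|r_j^T(w-w')|$. Centering and averaging these independent differences shows that $Z$ has subgaussian increments with $K=C_2/\sqrt k$ [14, Section 2.6].

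Moreover, $\operatorname{diam}W\le4$ and $N(\alpha,W)\le3N(\alpha/2,\mathcal T_0)$. By Dudley's inequality and Lemma A1, with probability at least $1-\delta/2$,
$$\sup_W|Z|\le\frac{C_3\big(\gamma(\mathcal T)+\sqrt{\log(4/\delta)}\big)}{\sqrt k}\le\theta,$$
provided $C$ is large enough. On this event $F(x)-F(2v)\ge2\theta$, so (7) gives $\|f(x)-f(x')\|\ge\theta\|x-x'\|$. Theorem 2 now yields (3).

To deduce (2), enlarge $C$ so that $k\ge2/\theta^2$. The quantization term of (3) is $2L\Delta/\theta\le2L\Delta\sqrt k$. The sampling term is at most $t/\theta$, with $t$ as in Appendix A.3. The calculation (6) applies to $\min\{1,t/\theta\}$ with $4/\theta$ in place of $4$, and $e\le4/\theta\le2\sqrt{2k}$ gives the middle term of (2). $\square$

### A.5 Proof of Theorem 4

*Proof.* The two classifiers agree when $J=j$, so their risks differ by at most $\Pr(J\ne j)$. Fix $x_0,\dots,x_n$ and $i\ne j$. The difference
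$$D_i=\|q_2(x_0)-q_2(x_i)\|^2-\|q_2(x_0)-q_2(x_j)\|^2$$
is an average of $k$ bounded i.i.d. variables with mean $2\alpha(\rho_j-\rho_i)\ge0$.

If $\rho_i<\rho_j$, then $\Pr_R(J=i)\le\Pr_R(D_i\le0)\to0$ by the law of large numbers. If $\rho_i=\rho_j$, then $i>j$, so $J=i$ requires $D_i<0$. The probability of that event is zero if the summands are constant, and otherwise tends to $1/2$ by the central limit theorem.

By bounded convergence, $\Pr(J\ne j)\le\frac12E\,\#\{i\ne j:\rho_i=\rho_j\}+o(1)$. Each tied index contributes $\Phi(0)=1/2$ to the sum in the theorem, and the other terms are nonnegative. $\square$

### A.6 Proof of Theorem 5

*Proof.* Let $P$ be the orthogonal projection onto the column space of $X_Q$, so that $X_Q\hat w=PY$. For every $w\in\mathbb R^k$,
$$E_Y\|X\beta-PY\|^2=\|(I-P)X\beta\|^2+\sigma^2\operatorname{rank}P\le\|X\beta-X_Qw\|^2+\sigma^2k.\tag{8}$$
Take $w=R^T\beta/(\lambda\sqrt k)$ and put $m_i=x_i^T\beta$. The $i$-th entry of $X_Qw$ is the average of $k$ independent copies of
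$$\lambda^{-1}Q(g)\Big(m_ig+\sqrt{\|\beta\|^2-m_i^2}\;g'\Big),$$
where $g,g'$ are independent standard normals. This variable has mean $m_i$ and variance
$$\Big(\frac{\xi-\lambda}{\lambda^2}-1\Big)m_i^2+\frac{\|\beta\|^2}{\lambda}.$$
Since $\sum_im_i^2=n\beta^T\Sigma\beta$, we get $E_R\|X\beta-X_Qw\|^2=n\beta^T\Omega\beta/k$. Average (8) over $R$ and divide by $n$. $\square$
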